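\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cT{\mathcal T}
\newcommand\eps{\varepsilon}
\newcommand\la{\langle}
\newcommand\ra{\rangle}

\title{Self-Enforcing Cooperation in Mean Field Games:\\ Coalitions of Three and a Leakage Threshold of One Quarter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed mean field models of common pool resources take the cooperative part of the population as given. We determine when agents will form it themselves. We consider $N$-agent games with decentralized drift controls, quadratic control costs and an arbitrary bounded, smooth, path-dependent interaction. The agents are selfish or slightly altruistic. Near a nondegenerate mean field equilibrium with a nonzero externality, the answer depends on one number, the leakage $\ell$: the fraction of the benefit of restraint that the reaction of the population cancels. Two results hold uniformly for coalitions below a size cap, which for selfish agents is a fixed fraction of $N$. First, a coalition that agents can leave freely has at most $\max\{1,\lfloor3-4\ell\rfloor\}$ members, hence at most three in a Lasry--Lions monotone game. Second, nested bilateral agreements are never self-enforcing if $\ell>1/4$. If $\ell<1/4$, they can be self-enforcing at every scale and lower every agent's cost by an amount independent of $N$. For selfish agents we remove the cap from the first result when the interaction is monotone and pairwise. We remove it from both when the interaction is weak, and in that case a nested agreement sustains the social optimum. Both sides of the threshold occur in a nonlinear fisheries model with bounded effort.
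\end{abstract}

\section{Introduction}

\subsection{Background}

Users of a common pool resource (CPR) often avoid the tragedy of the commons without a central authority. Ostrom~\cite{Ostrom} observed that large successful systems tend to be nested: small associations form larger ones, which federate in turn.

Standard mean field games (MFGs)~\cite{LL} leave no room for such behavior. Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL} therefore introduced two mixed models. In the \emph{mixed individual} model, everyone is partly altruistic. In the \emph{mixed population} model, a fixed share of the agents cooperates and the others compete. Their simulations of a fishery show that cooperation protects the stock and that the competing agents ride free on it.

Free riding raises a question that these models leave open. If outsiders do better than cooperators, why would anyone cooperate? To explain self-governance, the cooperative group should be an outcome of the model. The mean field limit alone cannot supply it. When a selfish agent joins a small coalition, her sacrifice and her benefit are both of order $N^{-2}$, which is smaller than the error of the mean field approximation. We therefore compare the finite games with each other directly.

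\subsection{Literature review}

Interpolations between MFGs and mean field control are studied in~\cite{CDDL,DL}, and the estimation of the altruism level in~\cite{CDS}. In these works the degree of cooperation is a parameter. The recent papers~\cite{CR} study the robustness of mean field equilibria to a deviating coalition while the other players keep their controls. Here the outsiders respond, the members may leave, and the size of the response decides the outcome.

Our first stability notion is due to d'Aspremont et al.~\cite{dA}. In the theory of environmental agreements~\cite{Hoel,CS,Barrett}, it is known to give coalitions of two or three members in several linear-quadratic examples; see~\cite{PFLM} for a static fishery. Karp and Simon~\cite{KS} showed that this conclusion is not robust, since other functional forms give stable coalitions of arbitrary size. We show that it becomes robust under mean field scaling, in nonlinear, dynamic and stochastic games.

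That the reaction of outsiders can make a merger unprofitable is known from Cournot models~\cite{SSR,PP}. Coalition formation by successive bilateral mergers is studied in~\cite{MPP}. We borrow the idea of nested agreements that can be terminated from~\cite{HK,Heitzig}, which analyze farsighted negotiation. Our nondegeneracy condition is the analogue of the stability condition of~\cite{BC}. We know of no earlier result that determines the self-enforcing coalitions of a general nonlinear MFG.

\subsection{Contributions and paper outline}

Our first contribution is an expansion of each agent's equilibrium cost under a change of coalition structure, near a nondegenerate MFG equilibrium (Theorem~\ref{thm:exp}). Its error is small relative to the change, whether that involves two agents or a small positive fraction of the population.

The second contribution is a description of self-enforcing cooperation among coalitions below a size cap. Coalitions with free exit have at most three members in monotone games, and slight altruism does not enlarge them (Theorem~\ref{thm:open}). Nested bilateral agreements fail if the leakage exceeds $1/4$, and produce a gain of order one if it is below $1/4$ (Theorem~\ref{thm:nested}). For selfish agents with weak interaction there is no cap, and nested agreements sustain the social optimum (Theorem~\ref{thm:weak}).

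Third, we apply these results to a bounded-effort version of the fishery of~\cite{DL} (Theorem~\ref{thm:fish}).

Section~\ref{sec:model} presents the model and the expansion, Section~\ref{sec:coop} the results on cooperation, and Section~\ref{sec:fish} the fishery. The proofs are in the appendices.

\section{Mean field models with coalitions}\label{sec:model}

\subsection{Probabilistic background}

Let $\cC=C([0,T];\RR^d)$ and let $\cB$ be the space of bounded Borel functions on $\cC$. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation norm of a signed measure, and $\la\phi,\xi\ra=\int\phi\,d\xi$. A bar denotes an average over the $N$ agents.

Let $R$ be the law of $X_0+\sigma W$, where $\sigma>0$ and $X_0\sim\mu_0$ is independent of the Wiener process $W$. Let $\cA$ be the set of laws $\nu$ on $\cC$ with initial marginal $\mu_0$ and finite relative entropy $H(\nu|R)$. By F\"ollmer's theorem~\cite{Follmer,Leonard}, these are exactly the laws of weak solutions of
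\[
dX_t=\alpha_t(X)\,dt+\sigma\,dW_t,\qquad X_0\sim\mu_0,
\]
with $\alpha$ progressively measurable and square-integrable. Moreover, $H(\nu|R)=\frac1{2\sigma^2}\EE\int_0^T|\alpha_t|^2dt$. We identify a control with its law.

For $\phi\in\cB$, define
\[
\nu[\phi]=\frac{\exp(-\phi)}{\EE_R[\exp(-\phi)\mid X_0]}\,R,\qquad V(\phi)=-\EE_R\log\EE_R[\exp(-\phi)\mid X_0].
\]
The law $\nu[\phi]$ is the unique best response to the path cost $\phi$, because
\begin{equation}\label{eq:gibbs}
H(\nu|R)+\la\phi,\nu\ra=V(\phi)+H(\nu\,|\,\nu[\phi]),\qquad\nu\in\cA.
\end{equation}

A function $U$ of a probability measure on $\cC$ has linear derivative $\delta U(m,y)$ if
\[
U(m')-U(m)=\int_0^1\la\delta U((1-t)m+tm',\cdot),m'-m\ra\,dt\qquad\text{for all }m,m'.
\]
We fix a path $x_*$ and normalize by $\delta U(m,x_*)=0$.

\subsection{Finite population model}

Agent $i\in\{1,\dots,N\}$ chooses $\nu^i\in\cA$, and the paths $X^i\sim\nu^i$ are independent. Controls are thus \emph{decentralized}: each depends on the agent's own path. The \emph{material cost} of agent $i$ is
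\[
J^i=\EE\Big[\frac1{2\sigma^2}\int_0^T|\alpha^i_t|^2dt+F(X^i,\mu^N)\Big],\qquad\mu^N=\frac1N\sum_{j=1}^N\delta_{X^j}.
\]
Any other coefficient of the control cost can be absorbed into $F$. Since $\mu^N$ is a measure on paths, $F$ may depend on a resource stock driven by the history of the population.

\begin{assumption}\label{as:reg}
The function $F(x,m)$ has three successive linear derivatives in $m$. It and these derivatives are jointly measurable and bounded by a constant $M$.
\end{assumption}

This assumption is in force throughout. We call $F$ \emph{monotone} if it satisfies the Lasry--Lions condition $\la F(\cdot,m)-F(\cdot,m'),m-m'\ra\ge0$ for all $m,m'$. We call it \emph{pairwise} if $F(x,m)=\int\kappa(x,y)\,m(dy)$ for some kernel $\kappa$.

Agents have an altruism level $\theta\in[0,1]$ and judge outcomes by the \emph{perceived cost}
\[
U^i=J^i+\theta\sum_{j\ne i}J^j .
\]

\begin{definition}
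A {\bf structure} $\pi$ is a partition of the agents into coalitions. An {\bf equilibrium} of $\pi$ is a profile $(\nu^i)_i$ in which each coalition $S$ minimizes $\sum_{i\in S}U^i$ over $(\nu^i)_{i\in S}$, given the other controls.
\end{definition}

One coalition together with singletons, at $\theta=0$, is a finite version of the mixed population model of~\cite{DL}. The parameter $\theta$ plays the role of the altruism level in their mixed individual model.

If agent $i$ belongs to a coalition $S$ of size $k$, the objective of $S$ is a positive multiple of $\sum_jw_{ij}J^j$. Here $w_{ij}=1$ for $j\in S$, and $w_{ij}=\theta k/(1+\theta(k-1))$ otherwise. The share of society that she takes into account is therefore
\begin{equation}\label{eq:s}
s_i=\frac1N\sum_jw_{ij}=\frac{k\eps}{1+\theta(k-1)},\qquad\text{where }\eps=\theta+\frac{1-\theta}N .
\end{equation}
For $\eta\in(0,1]$, a structure is \emph{$\eta$-fine} if all its coalitions have at most $\eta/\eps$ members. For selfish agents this means at most $\eta N$ members.

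\subsection{Mean field model and leakage}

An \emph{MFG equilibrium} is a law $\hat m$ such that $\hat m=\nu[\hat\phi]$ with $\hat\phi=F(\cdot,\hat m)$. Given one, set
\[
\Pi\psi=\psi-\EE_{\hat m}[\psi\mid X_0],\qquad(\psi,\chi)=\EE_{\hat m}[\Pi\psi\,\Pi\chi],
\]
\[
e(y)=\int\delta F(x,\hat m,y)\,\hat m(dx),\qquad\Gamma\psi(x)=\int\delta F(x,\hat m,y)\,\Pi\psi(y)\,\hat m(dy).
\]
The \emph{externality} $e(y)$ is the marginal cost that a path $y$ imposes on the rest of the population. If everyone responds to a small charge $\psi$, the path cost $\hat\phi$ changes by $-\Gamma\psi$ to first order.

\begin{definition}
The equilibrium $\hat m$ is {\bf nondegenerate} if $I+\Gamma$ has a bounded inverse on $\cB$. In that case let
\[
B=(e,e),\qquad A=\big(e,(I+\Gamma)^{-1}e\big).
\]
If $B>0$, the {\bf leakage} is $\ell=1-A/B$.
\end{definition}

Suppose that agents begin to pay a small multiple of $e$. The external damage falls at rate $B$ if the mean field is held fixed, and at rate $A$ once everyone has reacted to its change. So $\ell$ is the fraction of the improvement that the reaction cancels. The condition $B>0$ says that $\hat m$ is inefficient to first order.

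\begin{lemma}\label{lem:mono}
If $F$ is monotone, there is a unique MFG equilibrium and it is nondegenerate. If also $B>0$, then $0\le\ell<1$, and $\ell>0$ whenever $(e,\Gamma e)>0$.
\end{lemma}

\subsection{Cost expansion result}

\begin{theorem}[Cost expansion]\label{thm:exp}
Let $\hat m$ be a nondegenerate MFG equilibrium, and let $\Lambda\ge\max\{M,\|(I+\Gamma)^{-1}\|\}$. There are $c,c_1,C>0$, depending only on $\Lambda$, such that the following holds for all $N$, $\theta$ and $\eta$ with $M\eta\le c$.
\begin{itemize}
\item[i.] Each $\eta$-fine structure has exactly one equilibrium with $M\|\bar\nu-\hat m\|\le c_1$, and it satisfies $\max_i\|\nu^i-\hat m\|\le CM\eta$. If $F$ is monotone, there is no other equilibrium.
\item[ii.] Let $\pi'$ be $\eta$-fine and coarser than $\pi$, and let $\Delta$ denote the change from $\pi$ to $\pi'$ at these equilibria. Then, for every agent $i$,
\begin{equation}\label{eq:exp}
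\Big|\Delta J^i+A\,\Delta\bar s-\frac B2\,\Delta(s_i^2)\Big|\le CM^2\Big(M\eta+\frac1N\Big)\big(\Delta\bar s+\Delta(s_i^2)\big).
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:exp}. Informally, each agent gains in proportion to the average restraint $\bar s$ and pays in proportion to the square of her own. For selfish agents, $\bar s$ is the Herfindahl index of the structure. Unless stated otherwise, costs of $\eta$-fine structures refer to the equilibrium in part~i.

\begin{corollary}\label{cor:union}
In Theorem~\ref{thm:exp}.ii, suppose that $B>0$ and that $\pi'$ unites coalitions of sizes $a_1,\dots,a_n$ into one of size $k$. Put $Q=k^2-\sum_ja_j^2$. Put $D_i=k^2-a^2$ if $i$ was in one of these coalitions and its size was $a$, and $D_i=0$ otherwise. Then
\begin{equation}\label{eq:union}
\Delta U^i=B\eps^2\Big[\frac{D_i}2-(1-\ell)Q+O(\omega)(D_i+Q)\Big],\qquad\omega=\frac{M^2}B\Big(M\eta+\frac1N+\theta k\Big),
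\end{equation}
where the implied constant depends only on $\Lambda$.
\end{corollary}

For a fixed game, $\omega=O(\eta)$, because $1/N\le\eta$ and $\theta k\le\eta$.

\section{Self-enforcing cooperation}\label{sec:coop}

In this section $\hat m$ is a nondegenerate MFG equilibrium with $B>0$. Constants never depend on $N$ or $\theta$.

\subsection{Coalitions with free exit}

\begin{definition}
A structure is {\bf exit-proof} if no agent strictly lowers her perceived cost by leaving her coalition to act alone. The rest of her coalition stays together, and everyone plays the equilibrium of the new structure.
\end{definition}

Let $k^*=\max\{1,\lfloor3-4\ell\rfloor\}$. By Lemma~\ref{lem:mono}, $k^*\le3$ when $F$ is monotone.

\begin{theorem}[Size of exit-proof coalitions]\label{thm:open}
There are $\eta_0,c_0>0$ and $N_0$ with the following properties.
\begin{itemize}
\item[i.] In an exit-proof $\eta_0$-fine structure, every coalition has at most $k^*$ members. If $4\ell$ is not an integer, then in any $\eta_0$-fine structure a member of a coalition of size $k\ge2$ strictly prefers staying to leaving if and only if $k\le k^*$.
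\item[ii.] Let $F$ be monotone, $\theta=0$ and $N\ge N_0$. Take any structure, and suppose that equilibria are selected for it and for the structures obtained from it by one exit. If it is exit-proof, then either every coalition has at most $k^*$ members, or the exit of some single agent moves $\bar\nu$ by more than $c_0$ in total variation.
\item[iii.] Let $F$ be monotone and pairwise, $\theta=0$ and $N\ge N_0$. Then every structure has a unique equilibrium, and in every exit-proof structure all coalitions have at most $k^*\le3$ members.
\end{itemize}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:coop}. When $4\ell$ is not an integer and $\eps$ is small, part~i identifies $k^*$ as the only size below the cap at which no member wishes to leave and no single outsider wishes to join. Part~ii bears directly on the mixed population model. In a monotone game with selfish agents, a cooperative group of positive share can survive free exit only if one agent can tip the whole population.

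\begin{remark}
The number three is attained. Take $\theta=0$, a deterministic initial state and $F(x,m)=\la h,m\ra$, where $h\in\cB$ has a negative third cumulant under $R$. With $v(t)=V(th)$ and $t=1/N$, the cost of staying in a coalition of three minus the cost of leaving is
\[
v(3t)-v(t)-2tv'(2t)=\tfrac13v'''(0)t^3+O(t^4),
\]
which is negative for large $N$.

Monotonicity is needed for the bound $k^*\le3$. Take $F(x,m)=\beta h(x)\la h,m-R\ra$ with $(h,h)=1$, $\la h,R\ra\ne0$ and $\beta\notin\{0,-1\}$. Then $\hat m=R$ is an equilibrium with $\ell=\beta/(1+\beta)$, so $k^*\to\infty$ as $\beta\downarrow-1$.
\end{remark}

\subsection{Nested agreements}

A \emph{merger} unites two coalitions. It is \emph{profitable} if it strictly lowers the sum of their members' perceived costs. It is \emph{unanimous} if it strictly lowers each of these costs, so that no side payment is needed.

\begin{definition}
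A {\bf federation} is a coalition together with a binary tree of mergers that builds it from single agents. The nodes of the tree other than the root, including the single agents, are its {\bf blocks}. When a block withdraws, all unions strictly containing it are dissolved and all others remain. The federation is {\bf self-enforcing} in a structure if no block strictly lowers the sum of its members' perceived costs by withdrawing. It is {\bf balanced} if each of its mergers unites coalitions of equal size.
\end{definition}

\begin{theorem}[The threshold $1/4$]\label{thm:nested}
Let $\ell\ne1/4$. There is $\eta_0>0$ such that the following holds whenever $8\eps\le\eta\le\eta_0$. All structures, before and after a merger, are required to be $\eta$-fine.
\begin{itemize}
\item[i.] If $\ell>1/4$, no merger is profitable, and no federation with more than one member is self-enforcing.
\item[ii.] If $\ell<1/4$, every merger is profitable, and a merger of two coalitions of equal size lowers the perceived cost of all $N$ agents. Every balanced federation is self-enforcing.
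\item[iii.] Let $\ell<1/4$ and start from singletons. Either merge coalitions of equal size for as long as possible, or carry out unanimous mergers in any order for as long as possible. In both cases, the material cost of every agent falls by at least $(1-\ell)B\eta/4$.
\end{itemize}
\end{theorem}

In case~i only the singletons survive, and their equilibrium tends to $\hat m$ as $\eps\to0$. In case~iii the gain does not depend on $N$ or $\theta$. The first procedure there uses no side payments and is self-enforcing at every stage, even for purely selfish agents.

\begin{remark}
Nesting works because it makes each agent matter. When one agent leaves a balanced federation, she leaves behind coalitions of sizes $1,2,4,\dots$. If $\ell>0$ and $\eta$ is small, no two of them can merge unanimously, by~\eqref{eq:merge} below. Without side payments, they therefore cannot repair the damage by a merger among themselves.
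\end{remark}

\subsection{Weak interaction}

When the interaction is weak, no size cap is needed. If $M\le1/2$, the map $m\mapsto\nu[F(\cdot,m)]$ is a contraction and $\|\Gamma\|\le1/2$. The MFG equilibrium is then unique and nondegenerate.

\begin{theorem}[A self-enforcing social optimum]\label{thm:weak}
There are absolute constants $c,C>0$ with the following property. Let $\theta=0$, $M\le1/2$ and $\omega=M^2(M+1/N)/B\le c$. Then every structure has a unique equilibrium, and:
\begin{itemize}
\item[i.] Coalitions in exit-proof structures have at most three members.
\item[ii.] Every merger is profitable. The federation of all agents, obtained by repeatedly splitting the population into halves as equal as possible, is self-enforcing. Its equilibrium minimizes $\sum_iJ^i$ over $\cA^N$.
\item[iii.] Every structure that admits no unanimous merger closes at least a fraction $11/21-C\omega$ of the gap in total cost between the singleton structure and the social optimum.
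\end{itemize}
\end{theorem}

\section{Motivating application: Fisheries model}\label{sec:fish}

We use the fishery of~\cite{DL} with positive and bounded effort. Let $d=1$. A fisher in state $x$ exerts effort $h(x)$, where $h:\RR\to(0,h_{\max})$ is continuous and strictly increasing. Given a law $m$ on paths, the mean effort $z$ and the stock $K$, measured in units of carrying capacity, satisfy
\[
z_t=\int h(x_t)\,m(dx),\qquad\dot K_t=rK_t(1-K_t)-qK_tz_t,\qquad K_0\in(0,1].
\]
Adjusting effort costs $c_3\alpha^2/2$ per unit of time, and the price of fish is $p_0-p_1qK_tz_t$. After dividing all costs by $c_3\sigma^2$, we have
\[
F(x,m)=\frac1{c_3\sigma^2}\int_0^T\Big[c_1h(x_t)+\frac{c_2}2h(x_t)^2-(p_0-p_1qK_tz_t)K_th(x_t)\Big]dt,
\]
where $r,q,p_0,p_1,c_3>0$ and $c_1,c_2\ge0$.

\begin{theorem}[Fisheries]\label{thm:fish}
Assumption~\ref{as:reg} holds, and $B>0$ at every MFG equilibrium. For every horizon $T$:
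\begin{itemize}
\item[i.] If $K_0\ge1/3$, $qh_{\max}\le2r/3$ and $2p_1qh_{\max}\le p_0$, then $F$ is monotone and $0<\ell<1$. In particular, $k^*\le2$.
\item[ii.] With the other parameters fixed, Theorem~\ref{thm:weak} applies whenever $c_3$ and $N$ are large enough.
\item[iii.] Assume the conditions of part~i. Suppose also that $\mu_0$ is symmetric, that $h-z_*$ is odd for $z_*=h_{\max}/2$, and that
\[
K_0=1-qz_*/r,\qquad c_1=(p_0-p_1qK_0z_*)K_0,\qquad c_2=0.
\]
Then $\hat m=R$ for every $c_3$. Moreover, $\ell\to0$ as $c_3\to\infty$, and $\ell\to1$ as $c_3\to0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:fish}. Part~iii describes Gordon's open-access steady state~\cite{Gordon}, in which all rent is dissipated. Two such fisheries can have the same stock, effort and prices and yet lie on opposite sides of the threshold. Where effort is costly to adjust, nested agreements hold. Where it is cheap, outsiders take most of what the members leave in the water, and no small agreement holds.

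\section{Conclusion}

We have made the cooperative population of a mixed mean field model endogenous. Near a nondegenerate equilibrium with a nonzero externality, the leakage determines both the size of coalitions with free exit and the viability of nested bilateral agreements. It is computed from a single linearized MFG. The results give one explanation for the nested form of the institutions described by Ostrom.

Several questions remain open. We treat decentralized controls only, and the constants may change if agents react to one another's states. We do not decide the case $\ell=1/4$. For strong interactions, Theorem~\ref{thm:nested} does not describe mergers beyond the size cap. Finally, the unbounded effort of the original fishery in~\cite{DL} falls outside Assumption~\ref{as:reg}.

\appendix

\section{Proofs for the cost expansion}\label{app:exp}

\subsection{Best responses}

Let $\Sigma_\phi\psi=(\psi-\EE_{\nu[\phi]}[\psi\mid X_0])\,\nu[\phi]$ and $(\psi,\chi)_\phi=\la\chi,\Sigma_\phi\psi\ra$. Thus $(\cdot,\cdot)_{\hat\phi}=(\cdot,\cdot)$. In the direction $\psi$, the derivative of $V$ is $\la\psi,\nu[\phi]\ra$ and the derivative of $\nu[\phi]$ is $-\Sigma_\phi\psi$. The derivative of a conditional covariance is, up to sign, a third central moment. Hence
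\begin{equation}\label{eq:lip}
\|\Sigma_\phi\psi\|\le\|\psi\|,\quad\|\nu[\phi]-\nu[\phi']\|\le\|\phi-\phi'\|,\quad\|(\Sigma_\phi-\Sigma_{\phi'})\psi\|\le8\|\phi-\phi'\|\,\|\psi\|.
\end{equation}
By~\eqref{eq:gibbs}, $H(\nu[f+tg]\,|\,\nu[f])=V(f+tg)-V(f)-t\la g,\nu[f+tg]\ra$. Differentiating in $t$ gives
\begin{equation}\label{eq:ent}
H(\nu[f+g]\,|\,\nu[f])=\int_0^1t\,(g,g)_{f+tg}\,dt.
\end{equation}
For $\nu=\nu[\phi]$ and $\nu'=\nu[\phi']$, Pinsker's inequality and~\eqref{eq:gibbs} give
\begin{equation}\label{eq:pinsker}
\|\nu'-\nu\|^2\le H(\nu'|\nu)+H(\nu|\nu')=-\la\phi'-\phi,\nu'-\nu\ra.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $\hat m$ be an equilibrium, let $m$ be any law, and put $\tilde m=\nu[F(\cdot,m)]$. By~\eqref{eq:pinsker} and monotonicity,
\[
\|\tilde m-\hat m\|^2\le\la F(\cdot,m)-F(\cdot,\hat m),m-\tilde m\ra\le M\|m-\hat m\|\,\|m-\tilde m\|.
\]
With the triangle inequality, this yields
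\begin{equation}\label{eq:stab}
\|m-\hat m\|\le(2+M)\,\|m-\nu[F(\cdot,m)]\|,
\end{equation}
which proves uniqueness.

Let $\mathcal H=\Pi L^2(\hat m)$, with norm $|\cdot|_2$. The operator $\Gamma$ maps $\mathcal H$ into $\cB$ with norm at most $M$. For bounded $u\in\mathcal H$, apply monotonicity to $(1+tu)\hat m$ and $\hat m$, divide by $t^2$ and let $t\to0$. This gives $(u,\Gamma u)\ge0$, which extends to $\mathcal H$ by density. By the Lax--Milgram theorem, for each $\chi\in\cB$ there is a unique $u\in\mathcal H$ with
\begin{equation}\label{eq:LM}
u+\Pi\Gamma u=\Pi\chi,\qquad\text{and it satisfies }|u|_2^2\le(\chi,u)\le|\Pi\chi|_2|u|_2 .
\end{equation}
Then $\psi=\chi-\Gamma u$ is the unique solution of $\psi+\Gamma\psi=\chi$, and $\Pi\psi=u$. Hence $\|(I+\Gamma)^{-1}\|\le1+M$.

If $B>0$, taking $\chi=e$ in~\eqref{eq:LM} gives $0<A\le B$. Equality forces $u=\Pi e$, hence $\Pi\Gamma e=0$ and $(e,\Gamma e)=0$.

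For existence, consider $\phi\mapsto\phi-tF(\cdot,\nu[\phi])$ on $\cB$, for $t\in[0,1]$. This map and its derivative are Lipschitz in $(t,\phi)$. At any zero, the derivative has an inverse of norm at most $1+M$, by the argument above applied to $tF$. The inverse function theorem therefore continues the zero $\phi=0$ from $t=0$ to $t=1$ in steps of fixed length.
\end{proof}

\subsection{Estimates for the finite game}

Write $F^j=F(X^j,\mu^N)$. For a profile $\nu=(\nu^i)_i$ and $i\ne j$, define
\[
f^i(x)=\EE\big[F^i|_{X^i=x}\big],\qquad G^{ji}(x,y)=N\,\EE\big[F^j|_{X^j=x,X^i=y}-F^j|_{X^j=x,X^i=x_*}\big],
\]
\[
e^{ji}(y)=\int G^{ji}(x,y)\,\nu^j(dx),\qquad g^i=\frac1N\sum_{j\ne i}w_{ij}e^{ji},\qquad\Phi^i(\nu)=f^i+g^i.
\]
As a function of $\nu^i$ alone, $\sum_jw_{ij}\EE F^j$ equals $\la\Phi^i(\nu),\nu^i\ra$ plus a constant. By~\eqref{eq:gibbs}, every equilibrium therefore satisfies
\begin{equation}\label{eq:foc}
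\nu^i=\nu[\Phi^i(\nu)],\qquad i=1,\dots,N,
\end{equation}
and its costs are
\begin{equation}\label{eq:split}
J^i=V(f^i)+H_i,\qquad H_i=H(\nu[f^i+g^i]\,|\,\nu[f^i]).
\end{equation}

For a second profile $\nu'$, put $\xi^i=\nu'^i-\nu^i$, $d_i=\|\xi^i\|$ and $\nu_t=\nu+t\xi$. Primes and the subscript $t$ indicate the profile at which a quantity is computed.

\begin{lemma}\label{lem:finite}
We have $\|G^{ji}\|\le M$ and $\|g^i\|\le Ms_i$. Moreover,
\begin{gather}
\|f^i-F(\cdot,\bar\nu)\|\le4M/N,\qquad\|G^{ji}-\delta F(\cdot,\bar\nu,\cdot)\|\le8M/N,\label{eq:lln}\\
f'^i-f^i=\frac1N\sum_{j\ne i}\int_0^1\!\!\int G^{ij}_t(\cdot,y)\,\xi^j(dy)\,dt,\label{eq:df}\\
\|e'^{ji}-e^{ji}\|\le M(d_j+2\bar d),\qquad\|\Phi^i(\nu')-\Phi^i(\nu)\|\le4M\bar d.\label{eq:de}
\end{gather}
\end{lemma}

\begin{proof}
Let $U$ be $F(x,\cdot)$ or $\delta F(x,\cdot,y)$. Both $U$ and $\delta U$ are $M$-Lipschitz in total variation. Take independent paths $Y^l$ with laws $\lambda^l$. In $U(\bar\lambda)$, replace $\lambda^l$ by $\delta_{Y^l}$, one index at a time. At each step the first-order term has mean zero and the remainder is at most $2M/N^2$. Hence
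\[
\Big|\EE U\Big(\frac1N\sum_l\delta_{Y^l}\Big)-U(\bar\lambda)\Big|\le\frac{2M}N.
\]
Freezing one path changes $\bar\lambda$ by at most $2/N$. This proves the first bound in~\eqref{eq:lln}.

Next, let $\mu_*$ be the empirical measure with $X^j=x$ and $X^i=x_*$. Then
\[
G^{ji}(x,y)=\EE\int_0^1\delta F\Big(x,\mu_*+\frac tN(\delta_y-\delta_{x_*}),y\Big)dt.
\]
This gives $\|G^{ji}\|\le M$, the bound on $g^i$ and the second bound in~\eqref{eq:lln}. Changing one other path changes the integrand by at most $2M/N$, so $\|G'^{ji}-G^{ji}\|\le2M\bar d$. Identity~\eqref{eq:df} follows by differentiating the product measure along $\nu_t$. These facts imply~\eqref{eq:de}.
\end{proof}

Suppose that $\nu$ solves~\eqref{eq:foc} and that $\nu'$ differs from it only on a coalition $S$. By~\eqref{eq:gibbs}, the objective $\sum_jw_{ij}J^j$ of $S$ changes by
\begin{equation}\label{eq:verif}
\sum_{i\in S}H(\nu'^i|\nu^i)+\int_0^1\sum_{i\in S}\la\Phi^i(\nu_t)-\Phi^i(\nu),\xi^i\ra\,dt.
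\end{equation}
By Pinsker's inequality, the first sum is at least $\frac12\sum_id_i^2$.

\subsection{Proof of Theorem~\ref{thm:exp} and Corollary~\ref{cor:union}}

Here all constants depend only on $\Lambda$. In an $\eta$-fine structure, every coalition satisfies $|S|/N\le\eta$. The row averages of $(w_{ij})$ are at most $\eta$, and its column averages are at most $2\eta$.

On $\cB^N$ we use the norms $|\psi|_\infty=\max_i\|\psi^i\|$ and $|\psi|_1=\frac1N\sum_i\|\psi^i\|$. The operator $(\cT\psi)^i=\psi^i+\Gamma\bar\psi$ has inverse
\[
(\cT^{-1}\chi)^i=\chi^i-\bar\chi+(I+\Gamma)^{-1}\bar\chi,
\]
whose norm is at most $2+\Lambda$ for both norms.

\medskip\noindent{\bf Step 1: Existence.}
Take $\phi,\phi'\in\cB^N$ with all components within $\varrho$ of $\hat\phi$. Put $\psi=\phi'-\phi$, $\nu^i=\nu[\phi^i]$ and $\nu'^i=\nu[\phi'^i]$. By~\eqref{eq:lip}, $\xi^j=-\Sigma_{\hat\phi}\psi^j+O(\varrho\|\psi^j\|)$. With~\eqref{eq:lln} and~\eqref{eq:df}, this gives
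\begin{equation}\label{eq:lin}
f'^i-f^i=-\frac1N\sum_{j\ne i}\Gamma\psi^j+O\big(M(\varrho+1/N)|\psi|_1\big).
\end{equation}
Write $\Psi(\phi)=\Phi((\nu[\phi^i])_i)$, and regard $\hat\phi$ as a constant element of $\cB^N$. From~\eqref{eq:lin} and Lemma~\ref{lem:finite},
\[
\big|(\phi'-\Psi(\phi'))-(\phi-\Psi(\phi))-\cT\psi\big|_\infty\le CM(\varrho+\eta)|\psi|_\infty,\qquad|\Psi(\hat\phi)-\hat\phi|_\infty\le5M\eta.
\]
Choose $\varrho=\varrho_0$ small and then $c$ small. The map $\phi\mapsto\phi-\cT^{-1}(\phi-\Psi(\phi))$ is then a $\frac12$-contraction of the ball of radius $\varrho_0$ around $\hat\phi$ into itself. Its fixed point lies within $CM\eta$ of $\hat\phi$ and gives a solution of~\eqref{eq:foc}.

By~\eqref{eq:de}, the integral in~\eqref{eq:verif} is at least $-\frac{2M}N(\sum_{i\in S}d_i)^2\ge-2M\eta\sum_id_i^2$. So this solution is an equilibrium when $c\le1/4$.

\medskip\noindent{\bf Step 2: Uniqueness.}
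Any equilibrium satisfies $\|\Phi^i(\nu)-F(\cdot,\bar\nu)\|\le5M\eta$. Put $c_1=\varrho_0/2$ and decrease $c$ if necessary. If $M\|\bar\nu-\hat m\|\le c_1$, then $\Phi(\nu)$ lies in the ball, so $\nu$ is the equilibrium of Step~1.

For any equilibrium, \eqref{eq:lip} also gives $\|\bar\nu-\nu[F(\cdot,\bar\nu)]\|\le5M\eta$. If $F$ is monotone, \eqref{eq:stab} then shows that $M\|\bar\nu-\hat m\|\le c_1$ for small $c$. This proves part~i.

\medskip\noindent{\bf Step 3: Change in the equilibrium.}
Let $\phi,\phi'$ be the fixed points for $\pi,\pi'$. Put $\psi=\Delta\phi$, $\tau_i=\Delta s_i$ and $\gamma=M\eta+1/N$. Since $\pi'$ is coarser, $\Delta w_{ij}\ge0$ and $\tau_i=\frac1N\sum_{j\ne i}\Delta w_{ij}$.

For both structures, $\phi^i$ and $f^i$ are within $CM\eta$ of $\hat\phi$. Hence~\eqref{eq:lln} gives
\begin{equation}\label{eq:g}
e^{ji}=e+O(M\gamma),\qquad g^i=(s_i-1/N)e+O(M\gamma s_i).
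\end{equation}
Separating the change in the weights from the change in $e^{ji}$, we get
\[
\Delta g^i=\tau_ie+O(M\gamma\tau_i)+\chi^i,\qquad\chi^i=\frac1N\sum_{j\ne i}w_{ij}\Delta e^{ji}.
\]
By~\eqref{eq:de} and the bounds on row and column averages, $|\chi|_\infty\le3M|\psi|_1$ and $|\chi|_1\le4M\eta|\psi|_1$. Since $\psi^i=\Delta f^i+\Delta g^i$, estimate~\eqref{eq:lin} with $\varrho=CM\eta$ yields
\[
|\cT\psi-(\tau_ie)_i|_1\le C\big(M\gamma\bar\tau+M\eta|\psi|_1\big).
\]
We apply $\cT^{-1}$ and absorb the last term, which is possible for small $c$. This gives
\begin{equation}\label{eq:mean}
|\psi|_1\le CM\bar\tau,\qquad\bar\psi=\bar\tau(I+\Gamma)^{-1}e+O(M\gamma\bar\tau).
\end{equation}
Returning to each agent, we conclude that
\begin{equation}\label{eq:ind}
\Delta f^i=O(M^2\bar\tau),\qquad\Delta g^i\text{ and }\psi^i\text{ both equal }\tau_ie+O(M\gamma\tau_i+M^2\bar\tau).
\end{equation}

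\medskip\noindent{\bf Step 4: Change in the cost.}
We treat the two terms of~\eqref{eq:split} in turn. By~\eqref{eq:lip} and~\eqref{eq:ind},
\[
\Delta V(f^i)=\la\Delta f^i,\hat m\ra+O(M^2\gamma\bar\tau).
\]
Note that $\la\Gamma u,\hat m\ra=(e,u)$ for $u\in\cB$. So~\eqref{eq:lin}, \eqref{eq:mean} and~\eqref{eq:ind} give
\[
\Delta V(f^i)=-(e,\bar\psi)+\frac{(e,\psi^i)}N+O(M^2\gamma\bar\tau)=-A\bar\tau+\frac{B\tau_i}N+O\Big(M^2\gamma\Big(\bar\tau+\frac{\tau_i}N\Big)\Big).
\]
For the second term, drop the index $i$ on $f$ and $g$. By~\eqref{eq:ent},
\[
\Delta H_i=\int_0^1t\,(\Delta g,g+g')_{f'+tg'}\,dt+\int_0^1t\big[(g,g)_{f'+tg'}-(g,g)_{f+tg}\big]dt.
\]
The second integral is $O((M\tau_i+M^2\bar\tau)M^2s_i^2)$, by~\eqref{eq:lip} and~\eqref{eq:ind}. In the first integral, replace $f'+tg'$ by $\hat\phi$ using~\eqref{eq:lip}, and insert~\eqref{eq:g} and~\eqref{eq:ind}. Since $Ms_i'\le\gamma$, we obtain
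\[
\Delta H_i=\frac B2\,\tau_i\Big(s_i+s_i'-\frac2N\Big)+O\big(M^2\gamma(\bar\tau+\tau_is_i')\big).
\]
When the two expansions are added, the terms $B\tau_i/N$ cancel. Finally, $\tau_i/N\le\tau_is_i'\le\Delta(s_i^2)$. This proves~\eqref{eq:exp}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:union}]
By~\eqref{eq:s}, a member of a part of size $a$ has
\[
\tau_i=\frac{(1-\theta)(k-a)\eps}{(1+\theta(k-1))(1+\theta(a-1))}.
\]
All other agents have $\tau_i=0$. Therefore
\[
N\bar\tau=\eps Q(1+O(\theta k)),\qquad\Delta(s_i^2)=\eps^2D_i(1+O(\theta k)),\qquad\theta\sum_j\Delta(s_j^2)\le2\theta k\,\eps^2Q.
\]
Insert~\eqref{eq:exp} into $\Delta U^i=(1-\theta)\Delta J^i+\theta\sum_j\Delta J^j$. The claim follows from $1-\theta+\theta N=N\eps$, $B\le M^2$ and $|A|\le\Lambda M^2$.
\end{proof}

\section{Proofs for self-enforcing cooperation}\label{app:coop}

Consider a merger of coalitions $S$ and $S'$ of sizes $a$ and $b$. Then $Q=2ab$, and $D_i=b(2a+b)$ for $i\in S$. Corollary~\ref{cor:union} gives
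\begin{align}
\Delta U^i&=\tfrac12B\eps^2\,b\,\big[b-(2-4\ell)a+O(\omega)(a+b)\big],\qquad i\in S,\label{eq:merge}\\
\sum_{i\in S\cup S'}\Delta U^i&=\tfrac12B\eps^2\,ab(a+b)\big[4\ell-1+O(\omega)\big].\label{eq:joint}
\end{align}

\subsection{Proof of Theorem~\ref{thm:open}}

\noindent{\bf Part i.}
Take $a=1$ and $b=k-1$ in~\eqref{eq:merge}. The cost of staying minus the cost of leaving has the sign of
\begin{equation}\label{eq:exit}
1-\frac{3-4\ell}k+O(\omega).
\end{equation}
The main term has a positive lower bound over all $k>k^*$. If $4\ell$ is not an integer, it is negative for each of the finitely many $k$ with $2\le k\le k^*$. Since $\omega=O(\eta_0)$, it suffices to take $\eta_0$ small.

\medskip\noindent{\bf Part ii.}
Suppose that the structure is exit-proof and that no exit moves $\bar\nu$ by more than $c_0$. Put $\upsilon=c_0+1/N$, which we may assume is at most $1$.

An agent who leaves has $g'^i=0$. By~\eqref{eq:lln}, her new cost is $V(f'^i)\le V(f^i)+C\upsilon$. Exit-proofness and~\eqref{eq:split} then give $H_i\le C\upsilon$. This also holds for singletons, for whom $H_i=0$. By Pinsker's inequality and~\eqref{eq:lln},
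\[
\|\nu^i-\nu[F(\cdot,\bar\nu)]\|\le C\sqrt\upsilon\qquad\text{for all }i.
\]
Averaging over $i$ and using~\eqref{eq:stab}, we get $\|\bar\nu-\hat m\|\le C\sqrt\upsilon$. Hence $\|\nu^i-\hat m\|\le C\sqrt\upsilon$ for all $i$, and~\eqref{eq:lln} gives $\|g^i-s_ie\|\le C\sqrt\upsilon$.

For $t\in[0,1]$, the law $\nu[f^i+tg^i]$ has density at least $\exp(-6M)$ with respect to $\hat m$. Also, $(g,g)_\phi$ is the squared distance in $L^2(\nu[\phi])$ from $g$ to the functions of $X_0$. So~\eqref{eq:ent} gives $H_i\ge\frac12\exp(-6M)(g^i,g^i)$.

Combining these bounds, $s_i\sqrt B\le C\sqrt\upsilon$ for all $i$. For small $c_0$ and large $N_0$ the structure is therefore $\eta_0$-fine, and so are those obtained from it by an exit. By Theorem~\ref{thm:exp}.i their equilibria are unique, and part~i applies.

\medskip\noindent{\bf Part iii.}
Write $\kappa(\xi)=\iint\kappa\,d\xi\,d\xi$. By monotonicity, this is nonnegative when $\xi$ has total mass zero. Also $|\kappa(x,y)|=|F(x,\delta_y)|\le M$. For any structure $\pi$, any two profiles and $N\ge4M$,
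\begin{equation}\label{eq:pair}
\sum_i\la\Phi^i(\nu')-\Phi^i(\nu),\xi^i\ra=\frac1N\Big[\kappa\Big(\sum_i\xi^i\Big)+\sum_{S\in\pi}\kappa\Big(\sum_{i\in S}\xi^i\Big)-2\sum_i\kappa(\xi^i)\Big]\ge-\frac12\sum_id_i^2.
\end{equation}
Since $\Phi$ is affine, \eqref{eq:verif} shows that every solution of~\eqref{eq:foc} is an equilibrium.

To find a solution, consider the profiles in $\cA^N$ whose densities with respect to $R$ are at most $\exp(4M)$. They form a convex subset of $L^2(R)^N$ that is compact and metrizable in the weak topology. The map $\nu\mapsto(\nu[\Phi^i(\nu)])_i$ preserves this set. It is continuous, because weak convergence of the densities implies bounded pointwise convergence of each $\Phi^i$. The Schauder--Tychonoff theorem gives a fixed point. Uniqueness follows from~\eqref{eq:pinsker} and~\eqref{eq:pair}.

Finally, let $\nu$ and $\nu'$ be the equilibria before and after an exit. At a fixed profile, the exit changes $\Phi^i$ by at most $M$ for the agent who leaves, and by at most $M/N$ for each other agent. So~\eqref{eq:pinsker} and~\eqref{eq:pair} give
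\[
\sum_id_i^2\le\frac12\sum_id_i^2+\sqrt2\,M\Big(\sum_id_i^2\Big)^{1/2}.
\]
Thus $\|\bar\nu'-\bar\nu\|\le3M/\sqrt N$. This is at most $c_0$ for large $N$, and part~ii applies.\qed

\subsection{Proof of Theorem~\ref{thm:nested}}

\noindent{\bf Part i.}
For small $\eta_0$, expression~\eqref{eq:joint} is positive, so no merger is profitable. In a federation, the withdrawal of either of the two top blocks undoes the last merger. This lowers the sum of their costs, so at least one of them gains by withdrawing.

\medskip\noindent{\bf Part ii.}
Now~\eqref{eq:joint} is negative, and so is~\eqref{eq:merge} when $a=b$. For outsiders, $D_i=0$ and~\eqref{eq:union} is negative as well.

Suppose that a block of size $a$ withdraws from a balanced federation of size $k$. The federation breaks into this block and coalitions of sizes $a,2a,4a,\dots,k/2$. The squares of these last sizes sum to $(k^2-a^2)/3$. Hence $Q=\frac23D_i$ for each member $i$ of the block. By~\eqref{eq:union}, her cost in the federation minus her cost after withdrawal is
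\[
\tfrac16B\eps^2(k^2-a^2)\big[4\ell-1+O(\omega)\big]<0 .
\]

\medskip\noindent{\bf Part iii.}
Let $\lambda=\min\{2,\frac32-2\ell\}$, so that $1<\lambda<2-4\ell$. For small $\eta_0$, \eqref{eq:merge} shows that a merger of sizes $a\le b\le\lambda a$ is unanimous.

Call a coalition small if it has at most $\eta/(2\eps)$ members. Any two small coalitions can merge within the cap. So when either procedure stops, the sizes of any two small coalitions differ by a factor of at least $\lambda$. For the first procedure, this holds because they are distinct powers of two. The small coalitions therefore contain at most $C\eta/\eps\le C\eta N$ agents in total.

Every other agent has $s_i\ge\eta/(2+2\eta)$. Initially $\bar s=\eps\le\eta/8$. Hence $\Delta\bar s\ge\eta/3$ for small $\eta_0$, while $\Delta(s_i^2)\le\eta^2$. By~\eqref{eq:exp},
\[
\Delta J^i\le-(A-C\eta)\eta/3+C\eta^2\le-A\eta/4 .
\]
Since $A=(1-\ell)B$, this is the claim.\qed

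\subsection{Proof of Theorem~\ref{thm:weak}}

Take $\Lambda=2$ and $\eta=1$, so that every structure is $\eta$-fine. Since $B\le M^2$, we have $M+1/N\le\omega$. For small $\omega$, Theorem~\ref{thm:exp} therefore applies, and the condition $M\|\bar\nu-\hat m\|\le c_1$ holds for every profile. This gives existence and uniqueness. Also
\[
|\ell|=|(e,\Gamma(I+\Gamma)^{-1}e)|/B\le2M^3/B\le2\omega.
\]
Part~i now follows from~\eqref{eq:exit}, and the first claim of part~ii from~\eqref{eq:joint}.

Consider a block of the federation in part~ii. Let $a_0<a_1<\dots<a_n=N$ be its size and the sizes of the unions containing it, and put $b_j=a_j-a_{j-1}$. For its withdrawal and each of its members $i$,
\[
\frac{D_i}2-Q=\frac12\sum_{j=1}^nb_j(b_j-2a_{j-1}).
\]
Every term is nonpositive, because $b_j\le a_{j-1}+1$. For $N\ge4$, both $a_{n-1}$ and $b_n$ lie in $[2N/5,3N/5]$, so the right side is at most $-N^2/25$. The remaining terms in the bracket in~\eqref{eq:union} are $O(\omega)N^2$. So withdrawal strictly raises the cost of each member of the block. The equilibrium of the coalition of all agents is a social optimum by definition.

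For part~iii, let $y_1\ge y_2\ge\cdots$ be the population shares of the coalitions, followed by zeros. Since no merger is unanimous, \eqref{eq:merge} gives $y_{n+1}\le\beta y_n$ with $\beta=\frac12+C\omega$. By~\eqref{eq:exp}, the average cost is below that of the singleton structure by
\[
\frac B2\Big[\sum_nu(y_n)+O(\omega)\Big],\qquad u(y)=2y^2-y^3.
\]
For the social optimum, the sum equals $1$.

If $y_1\ge2/3$, the sum is at least $16/27>11/21$. Otherwise, compare $(y_n)$ with $\tilde y_n=(1-\beta)\beta^{n-1}$. We have $\sum_{j>n}y_j\le\beta^n$, so the partial sums of $y_n-\tilde y_n$ are nonnegative. The function $u$ is convex on $[0,2/3]$, and $u'(\tilde y_n)$ decreases to $0$. Summation by parts gives
\[
\sum_n\big(u(y_n)-u(\tilde y_n)\big)\ge\sum_nu'(\tilde y_n)(y_n-\tilde y_n)\ge0.
\]
Finally, $\sum_nu(\tilde y_n)=\frac23-\frac17+O(\omega)=\frac{11}{21}+O(\omega)$.\qed

\section{Proofs for the fisheries model}\label{app:fish}

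\begin{proof}[Proof of Theorem~\ref{thm:fish}]
The map $m\mapsto z$ is linear and bounded, and $K$ stays in $(0,1]$. The derivatives of $K$ with respect to $z\in C([0,T])$ solve linear equations with bounded coefficients. So Assumption~\ref{as:reg} holds with $M=M_1/c_3$, where $M_1$ does not depend on $c_3$.

Perturb $m$ in the direction of a signed measure $\xi$ of total mass zero. The derivative of $z$ is $\zeta_t=\int h(x_t)\,\xi(dx)$. The derivative $v$ of $\log K$ solves
\begin{equation}\label{eq:v}
\dot v=-rKv-q\zeta,\qquad v_0=0 .
\end{equation}
The derivative of $c_3\sigma^2F(x,m)$ is
\[
L\xi(x)=\int_0^T\big[p_1qK^2\zeta-(p_0-2p_1qKz)Kv\big]h(x_t)\,dt.
\]
Take $m=\hat m$, integrate in $x$ against $\hat m$, and solve~\eqref{eq:v}. Up to an additive constant, we find $c_3\sigma^2e(y)=\int_0^TP_th(y_t)\,dt$, where
\[
P_t=p_1qK_t^2z_t+q\int_t^T\exp\Big(-r\int_t^sK_{s'}\,ds'\Big)(p_0-2p_1qK_sz_s)K_sz_s\,ds.
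\]
The function $P$ is continuous and $P_T>0$. Hence $e$ is continuous, and it is not constant on the paths starting from any given point. Given $X_0$, the law $\hat m$ is equivalent to $R$ and has full support on these paths. Therefore $B>0$.

\medskip\noindent{\bf Part i.}
Substitute $\zeta=-(\dot v+rKv)/q$ in the term containing $p_0$ and integrate by parts. At every $m$, this gives
\[
\la L\xi,\xi\ra=\int_0^Tp_1qK^2(\zeta+zv)^2dt+\frac{p_0}{2q}K_Tv_T^2+\int_0^T\frac{Kv^2}{2q}\big[p_0r(3K-1)+qz(p_0-2p_1qKz)\big]dt.
\]
Under the stated conditions, $K$ stays in $[1/3,1]$. Since $0<z<h_{\max}$, the last bracket is positive. Thus
\begin{equation}\label{eq:strict}
\la L\xi,\xi\ra\ge0,\qquad\text{with equality only if }\zeta\equiv0 .
\end{equation}
Integrating along the segment between two laws shows that $F$ is monotone. For $\xi=(\Pi e)\hat m$ we have $\la e,\xi\ra=B>0$, so $\zeta\not\equiv0$. Hence $(e,\Gamma e)>0$, and Lemma~\ref{lem:mono} gives $0<\ell<1$.

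\medskip\noindent{\bf Part ii.}
As $c_3\to\infty$, $\|\hat m-R\|\le M\to0$. So $c_3^2B$ converges to the same expression computed at $R$, which is positive by the argument above. Hence $M^2/B$ stays bounded, and $\omega=O(1/c_3+1/N)$.

\medskip\noindent{\bf Part iii.}
Under $R$, symmetry gives $z\equiv z_*$ and hence $K\equiv K_0$. Then $F(\cdot,R)=0$, so $\hat m=R$. Consequently $e=e_1/c_3$ and $\Gamma=\Gamma_1/c_3$, where $e_1$ and $\Gamma_1$ do not depend on $c_3$. By~\eqref{eq:LM},
\[
1-\ell=\frac{(e_1,u)}{(e_1,e_1)},\qquad u+\frac1{c_3}\Pi\Gamma_1u=\Pi e_1,\qquad|u|_2\le|\Pi e_1|_2 .
\]
As $c_3\to\infty$, $u\to\Pi e_1$, so $\ell\to0$. As $c_3\to0$, every weak limit point $u_0$ of $u$ satisfies $\Pi\Gamma_1u_0=0$. By~\eqref{eq:strict}, the measure $\xi=u_0R$ then has $\zeta\equiv0$, so $(e_1,u_0)=0$. Hence $\ell\to1$.
\end{proof}

\end{document}
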